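# A short proof of the monotonic embedding theorem for finite data sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a direct proof of Courrieu's theorem that a finite set with a dissimilarity function becomes a Euclidean simplex after a suitable increasing transform of the dissimilarities. Each pair of elements is given a plane of its own, in which one angle sets the distance of that pair and affects no other distance. The proof needs no embeddability criterion, eigenvalue, determinant or matrix factorization, and it gives the embedding in closed form.

*Keywords:* Dissimilarity; Monotonic embedding; Almost regular simplex; Multidimensional scaling

## 1. Introduction

The subject of this paper is the exact Euclidean representation of data whose dissimilarities need not satisfy the triangle inequality. The main theorem of Courrieu (2002, Theorem 3) states that such a representation exists after applying an increasing transform, such as a small power, that brings all non-zero dissimilarities close enough to 1. It also states that $n+1$ elements then require exactly $n$ dimensions. His proof combines the embeddability criterion of Schoenberg (1938), a strict version of that criterion, a rank formula, Rayleigh's ratio and Gerschgorin's theorem.

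The geometric fact behind the theorem is older: nearly equal numbers are always the edge lengths of a simplex. Dekster and Wilker (1987) determined how nearly equal they must be, and Swanepoel (2004) gave a proof of a slightly weaker bound by Cayley–Menger determinants. Deza and Maehara (1990) studied small powers of metrics. The shortest earlier argument that we know is a spectral one, recorded as folklore by Bilu and Linial (2005). There is also an elementary construction from products of regular simplices, due to Frankl, Pach, Reiher and Rödl (2018).

In this paper, each point is simply a sum of $n$ orthogonal vectors of equal length, one for each of the other points. The idea of giving each pair its own coordinates is borrowed from the construction just mentioned and from the factorization of diagonally dominant matrices (Kaykobad, 1987; Boman, Chen, Parekh, & Toledo, 2005). The simplification is to keep all lengths fixed and let the data choose only angles, so that no correction term is needed. The whole proof consists of Lemma 1 and Theorem 1 in Section 3. Section 4 compares it with the earlier ones.

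## 2. Conventions and background

### 2.1. Notations

We write $X\cdot Y$ for the scalar product and $\|X\|$ for the Euclidean norm. The elements of a data set are numbered $0,\dots,n$, and $d_{ij}$ is the value of a function $d$ on the elements $i$ and $j$.

### 2.2. Embeddings and their dimension

An 'isometric embedding' of $(S,d)$ is a family $X_0,\dots,X_n$ in a Euclidean space such that $\|X_i-X_j\|=d_{ij}$ for all $i,j$. Its 'dimension' is that of the span of the vectors $X_i-X_0$. After translation by $-X_0$, the points lie in this span.

All isometric embeddings of $(S,d)$ have the same dimension. Indeed,

$$2(X_i-X_0)\cdot(X_j-X_0)=d_{0i}^2+d_{0j}^2-d_{ij}^2,$$

so $d$ determines the norm of every linear combination of the $X_i-X_0$, and hence which combinations vanish.

## 3. Monotonic embedding in Euclidean spaces

The two definitions and the examples below are those of Courrieu (2002).

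**Definition 1.** A 'dissimilarity' on a set $S$ is a symmetric real function $\mu$ on $S\times S$ that is zero on the diagonal and strictly positive off it. These functions form the set $\delta(S)$.

**Definition 2.** The class $G$ consists of the functions $g(\mu;p)$, defined for $\mu\ge0$ and $p>0$, that are continuous and strictly increasing in $\mu$, vanish at $\mu=0$, and satisfy

$$\lim_{p\to0}g^2(\mu;p)=1\qquad\text{for each }\mu>0.$$

**Example 1.** The power function $\mu^p$ and the Weibull functions $1-\exp(-\mu^r/p)$, $r>0$, belong to $G$.

**Lemma 1.** *Let $n\ge1$, and let $d_{ij}=d_{ji}$, for distinct $i,j\in\{0,\dots,n\}$, be positive numbers such that*

$$|d_{ij}^2-1|<1/n. \tag{1}$$

*Then there are linearly independent vectors $X_0,\dots,X_n$ in a Euclidean space with $\|X_i-X_j\|=d_{ij}$ for all $i\ne j$.*

**Proof.** Take mutually orthogonal planes, one for each unordered pair $\{i,j\}$. In the plane of $\{i,j\}$, choose two unit vectors $u_{ij}$ and $u_{ji}$ whose angle has cosine $n(1-d_{ij}^2)$. By (1), this is possible and the two vectors are not collinear. Set

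$$X_i=\frac1{\sqrt{2n}}\sum_{j\ne i}u_{ij}. \tag{2}$$

The $n$ terms of this sum are orthonormal, so $\|X_i\|^2=1/2$. For $i\ne j$, the only plane in which both $X_i$ and $X_j$ have a component is that of $\{i,j\}$. Hence

$$\|X_i-X_j\|^2=1-2X_i\cdot X_j=1-\frac{u_{ij}\cdot u_{ji}}{n}=d_{ij}^2.$$

If $\sum_k\lambda_kX_k=0$, then projecting on the plane of any pair $\{i,j\}$ gives $\lambda_iu_{ij}+\lambda_ju_{ji}=0$, so $\lambda_i=\lambda_j=0$. □

**Theorem 1** (Courrieu, 2002, Theorem 3). *Let $S$ have $n+1$ elements, and let $\mu\in\delta(S)$ and $g\in G$.*

(i) *There is $\alpha(S)>0$ such that, whenever $0<p\le\alpha(S)$, $(S,g(\mu;p))$ is a metric space with an isometric Euclidean embedding of dimension at most $n$.*

(ii) *There is $\beta(S)$, with $0<\beta(S)\le\alpha(S)$, such that this dimension is exactly $n$ whenever $0<p<\beta(S)$.*

**Proof.** The case $n=0$ is trivial. For $n\ge1$, each of the finitely many numbers $g^2(\mu_{ij};p)$, $i\ne j$, tends to 1 as $p\to0$. So there is $a>0$ such that the positive numbers $d_{ij}=g(\mu_{ij};p)$ satisfy (1) for all $0<p\le a$. By Lemma 1, they are the distances between $n+1$ linearly independent vectors. They therefore form a metric, and the differences $X_i-X_0$ span exactly $n$ dimensions. Take $\alpha(S)=\beta(S)=a$. □

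In applications, one often wants a single value of $p$ to serve for a learning set together with any one new input. This follows under a bound on the dissimilarities.

**Corollary 1.** *Let $S\subseteq\Omega$ have $n\ge1$ elements, and let $\mu\in\delta(\Omega)$ and $g\in G$. Suppose that $0<m\le\mu(y,s)\le M<\infty$ for all $y\in\Omega$ and $s\in S$ with $y\ne s$. Then there is $a>0$ such that $(S\cup\{y\},g(\mu;p))$ embeds isometrically in Euclidean $R^n$ for all $0<p\le a$ and all $y\in\Omega\setminus S$.*

**Proof.** Choose $a$ so that $g^2(m;p)$ and $g^2(M;p)$ lie in $(1-1/n,\,1+1/n)$ for $0<p\le a$. By monotonicity, (1) then holds on every $S\cup\{y\}$, and Lemma 1 applies. □

Corollary 3 of Courrieu (2002) is stated without the bounds $m$ and $M$, but some such hypothesis is needed. Take $S=\{s,t\}$ and $\Omega=S\cup\{y_1,y_2,\dots\}$, with $\mu(s,y_k)=\mu(t,y_k)=1/k$ and all other non-zero dissimilarities equal to 1. For the power function, the triangle inequality requires $1\le2k^{-p}$, and no $p>0$ satisfies this for all $k$.

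## 4. Relation with earlier proofs

### 4.1. The spectral proof

In our notation, the argument of Bilu and Linial (2005, Lemma 3) starts from the matrix $B=[1-d_{ij}^2]_{i,j=0,\dots,n}$, which is close to the identity. One bounds its eigenvalues by row sums, deduces that it is positive definite, and factors it as $B=VV'$. The rows of $V/\sqrt2$ are the required points. This is brief because each of the three steps is delegated to a theorem of matrix analysis. Lemma 1 is about as brief with every step included, and uses only the scalar product.

### 4.2. The constructive proofs

Frankl et al. (2018, Lemma 4.9; see also Karamanlis, 2021, Lemma 3.2) start from the largest distance $D$. For each pair they use a regular simplex of side $(D^2-d_{ij}^2)^{1/2}$, in which $i$ and $j$ share a vertex. Each such factor contributes a data-dependent amount to all the other distances. The total is corrected by one more regular simplex, of squared side

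$$D^2-\sum_{i<j}(D^2-d_{ij}^2),$$

which must be shown to be positive. In the worst case, this allows the squared distances to vary only by a relative amount of order $1/n^2$.

One could also apply to $B$ the usual factorization of a diagonally dominant matrix (Kaykobad, 1987, for non-negative entries). It uses one coordinate per pair, of size $|b_{ij}|^{1/2}$ and with suitable signs. A second family of coordinates, of sizes $(1-\sum_{j\ne i}|b_{ij}|)^{1/2}$, then restores the norms.

Formula (2) needs no such second stage, since turning a unit vector within its plane changes no norm and only one distance. In matrix terms, it writes $B$ as a sum of $2\times2$ blocks, an instance of the 'factor width two' decompositions of Boman et al. (2005), with the diagonal shared equally among the blocks. Our contribution is only this choice and the resulting proof, which we have not found in earlier work on the problem.

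### 4.3. The tolerance

Condition (1) gives the same constant $1/n$ as the use of Gerschgorin's theorem. For odd $n$, it is equivalent, after rescaling, to the sharp bound of Dekster and Wilker (1987). We include a verification of the sharpness, which is not needed for Theorem 1.

**Lemma 2.** *For odd $n\ge3$, Lemma 1 becomes false if $1/n$ is replaced by any larger number.*

**Proof.** Write $n+1=2k$, and split the indices into two groups of size $k$. For $0<\epsilon<1$, prescribe squared distances $1+\epsilon$ within groups and $1-\epsilon$ between groups. Let $v_i=1$ on one group and $v_i=-1$ on the other. Since $\sum_i v_i=0$, any embedding satisfies

$$\Big\|\sum_i v_iX_i\Big\|^2=-\sum_{i<j}v_iv_jd_{ij}^2=k^2(1-\epsilon)-k(k-1)(1+\epsilon)=k(1-n\epsilon).$$

This is impossible when $\epsilon>1/n$. □

## 5. Embedding procedure

Let $e_{ij}$, $i\ne j$, be an orthonormal basis of $R^{n(n+1)}$. Suppose that (1) holds, and put $c_{ij}=n(1-d_{ij}^2)$. For $i<j$, one may take

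$$u_{ij}=e_{ij},\qquad u_{ji}=c_{ij}e_{ij}+\sqrt{1-c_{ij}^2}\;e_{ji}.$$

Formula (2) becomes

$$X_j=\frac1{\sqrt{2n}}\left(\sum_{i<j}\Big(c_{ij}e_{ij}+\sqrt{1-c_{ij}^2}\;e_{ji}\Big)+\sum_{k>j}e_{jk}\right).$$

Once $n$ and $p$ are fixed, element $j$ is thus embedded in $O(n)$ operations from its dissimilarities to the earlier elements, without reading or changing their coordinates. Each vector has at most $2n$ non-zero coordinates.

The points span an affine subspace of dimension $n$, but they are written in a larger ambient space. Courrieu's Cholesky procedure remains appropriate when one wants only $n$ coordinates, or a value of $p$ outside the range covered by (1).

## 6. Conclusion

Both parts of the monotonic embedding theorem, for all dissimilarities and the whole class $G$, follow from placing two unit vectors at a prescribed angle for each pair of elements. The cosine of the angle gives the required distance, and the non-collinearity of the two vectors gives the exact dimension.

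## References

Bilu, Y., & Linial, N. (2005). Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, *95*, 283–299. Numbering as in arXiv:math/0401293.

Boman, E. G., Chen, D., Parekh, O., & Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, *405*, 239–248.

Courrieu, P. (2002). Straight monotonic embedding of data sets in Euclidean spaces. *Neural Networks*, *15*, 1185–1196.

Dekster, B. V., & Wilker, J. B. (1987). Edge lengths guaranteed to form a simplex. *Archiv der Mathematik*, *49*, 351–366.

Deza, M., & Maehara, H. (1990). Metric transforms and Euclidean embeddings. *Transactions of the American Mathematical Society*, *317*, 661–671.

Frankl, P., Pach, J., Reiher, C., & Rödl, V. (2018). Borsuk and Ramsey type questions in Euclidean space. In *Connections in discrete mathematics* (pp. 259–277). Cambridge: Cambridge University Press. Numbering as in arXiv:1702.03707.

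Karamanlis, M. (2021). Simplices and regular polygonal tori in Euclidean Ramsey theory. arXiv:2105.07689.

Kaykobad, M. (1987). On nonnegative factorization of matrices. *Linear Algebra and its Applications*, *96*, 27–33.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, *44*, 522–536.

Swanepoel, K. J. (2004). Equilateral sets in finite-dimensional normed spaces. arXiv:math/0406264.
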